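\documentclass[10pt,journal,onecolumn,compsoc]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\im}{\mathrm{i}}
\providecommand{\abs}[1]{\lvert#1\rvert}

\begin{document}

\title{Partition functions of random fields on complete graphs
in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
This note concerns $K$-valued random fields on a complete graph with $n$
vertices, a common positive pairwise factor and arbitrary unary factors. The
known algorithms for their partition function need at least of the order of
$n^{K-1}$ operations. We show that nearly linear time suffices for every fixed
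$K$. If the factors are given with $L$ bits, then the partition function and all
unary marginals can be computed deterministically with relative error
$\varepsilon$ in $n\,(L+\log(n/\varepsilon))^{\Oh(K)}$ bit operations. The
interactions may be attractive, repulsive or mixed, and need not be weak. The
same bound holds on complete bipartite graphs. For exact evaluation, in
contrast, no exponent of $n$ works for all $K$ unless
$\mathrm{FPT}=\mathrm{W}[1]$.
\end{abstract}
}

\maketitle

\section{Introduction}
Inference and learning with Markov random fields rest on partition functions
and marginal probabilities, whose computation is \#P-hard on general graphs
\cite{BG}. Large models for which they are tractable are therefore valuable, not
least as a reference for heuristic methods. Flach \cite{Flach} showed that
$\Oh(n^K)$ arithmetic operations suffice for $K$-valued fields on a complete
graph with $n$ vertices if all edges carry the same factor, whatever the unary
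factors are. For complete bipartite graphs he obtained $\Oh(n_1^Kn_2^K)$.

A related method for lifted inference is due to Bui et al.\ \cite{Bui}. The
convolution tree of Tarlow et al.\ \cite{Tarlow} treats $K=2$ with
$\Oh(n\log^2n)$ operations. With multivariate convolutions it gives $n^{K-1}$, up
to logarithmic factors, for general $K$. Such methods cannot become faster,
because they tabulate all $\Theta(n^{K-1})$ vectors of label counts. We know of
no better bound for the whole class, even if only a few significant digits are
wanted. The schemes for dense models in \cite{Risteski,JKM} allow an error in the
logarithm of the partition function that grows with $n$. Koehler, Lee and
Risteski \cite{KLR} achieve relative error $\varepsilon$ for Ising models of
approximately low rank. Their time bound is polynomial in $1/\varepsilon$ and
exponential in the size of the negative eigenvalues, and its exponent of $n$
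grows with the number of large positive eigenvalues.

We lower the exponent of $n$ to one for all $K$. The partition function and all
unary marginals can be computed with relative error $\varepsilon$ in
$n\,(L+\log(n/\varepsilon))^{\Oh(K)}$ bit operations, where $L$ is the bit length
of the factors. Unlike the bound in \cite{Flach}, this refers to results of
prescribed precision and not to exact ones. The distinction is necessary. The
exact value can have of the order of $n^2$ digits, and we prove that computing it
is $\mathrm{W}[1]$-hard with respect to $K$.

The idea is to write the partition function as an integral of dimension $2K$ and
to divide its domain into polylogarithmically many cells such that (i) the
integrand is nowhere much larger than the partition function, and (ii) the
integral over a cell is given by a small system of linear differential equations.
The integral is a Hubbard--Stratonovich transform \cite{Hubbard}. Combining this
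transform with a self-consistent external field for the repulsive part is an idea
of \cite{KLR}. For (i) we use Gurvits' form of the van der Waerden inequality
\cite{Gurvits}. For (ii) we adapt the holonomic gradient method
\cite{Nakayama,HT}, and we solve the resulting system by binary splitting
\cite{Chud,BZ}.

\section{The model class; an integral for the partition function}
Let $V=\{1,\ldots,n\}$. We consider the distribution
\begin{equation}\label{eq:model}
 p(x)=\frac1Z\prod_{i<j}g(x_i,x_j)\prod_{i\in V}q_i(x_i)
\end{equation}
of labellings $x\colon V\to\{1,\ldots,K\}$. Here $g$ is symmetric and positive,
and each $q_i$ is non-negative and not identically zero. Every non-zero value of
a factor is a quotient of positive integers not exceeding $2^L$. Results are
returned as floating point numbers.

Given $\varepsilon\in(0,1/2)$, put $T=\lceil L+\log(n/\varepsilon)\rceil$. We
increase $T$, if necessary, so that it exceeds a large constant depending on $K$.
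Implied constants may depend on $K$, except that those in exponents of $T$, as in
$T^{\Oh(K)}$, are absolute. We write $\abs{\cdot}$ for the maximum norm and
$w\cdot w'=\sum_kw_kw'_k$, also for complex vectors. A quantity is
\emph{negligible} if its modulus is at most $Ze^{-\Omega(T^2)}$. A sum of
$e^{\Oh(T)}$ negligible quantities is negligible. Our first aim is to compute $Z$
and all $Z_{ik}=Z\,p(x_i=k)$ with negligible errors.

Let $m=m(x)$ be the vector of label counts of $x$, and let $A_{kl}=\log g(k,l)$.
After replacing $q_i(k)$ by $q_i(k)g(k,k)^{-1/2}$, the weight of $x$ is
\begin{equation}
 W(x)=e^{m\cdot Am/2}\prod_{i}q_i(x_i).
\end{equation}
Rounding $A$ and the $q_i$ to $T^3$ binary places has a negligible effect, so we
take them to be rational. We have $\abs{A_{kl}}\le T$, and
$\abs{\log q_i(k)}\le2T$ whenever $q_i(k)>0$.

Put $c=KT+1$ and $B=A+cI$, so that the eigenvalues of $B$ lie in $[1,2c]$. Given
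$x$, draw a Gaussian vector $u\in\R^K$ with mean $m$ and covariance $B^{-1}$. The
joint density of $(x,u)$, multiplied by $Z$, is
\begin{equation}\label{eq:joint}
 \frac{(\det B)^{1/2}}{(2\pi)^{K/2}}
 \exp\Bigl(-\tfrac12u\cdot Bu+m\cdot Bu-\tfrac c2\,m\cdot m\Bigr)
 \prod_iq_i(x_i).
\end{equation}

The components of the field $f=f(u)=Au$ can differ by amounts of order $n$. We
begin by removing such large differences. Suppose that $x_i=l$, $q_i(k)>0$ and
$(Am)_k>(Am)_l+T^2$. Changing $x_i$ to $k$ multiplies the weight by at least
$e^{T^2-6T}$, and this change is injective for fixed $i,k,l$. So the probability
that such a triple exists is at most $nK^2e^{6T-T^2}$. The probability of
$\abs{u-m}>T$ is at most $2Ke^{-T^2/2}$. Since $\abs{f-Am}\le KT\abs{u-m}$, all
pairs $(x,u)$ outside a set of negligible weight satisfy
\begin{equation}\label{eq:typical}
 \abs{u-m}\le T,\qquad f_k-f_{x_i}<T^3\quad\text{whenever } q_i(k)>0 .
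\end{equation}

Sort the labels by decreasing $f_k$, breaking ties by index, and cut the list
into \emph{blocks} wherever consecutive values differ by more than $T^3$. We call
the list together with its cuts the \emph{pattern} of $u$. There are $\Oh(1)$
patterns, each described by $\Oh(1)$ strict or non-strict linear inequalities in
$u$. Given a pattern, assign each vertex $i$ to the first block that meets the
support of $q_i$, and let $n_C$ be the number of vertices assigned to the block
$C$. If $W(x)>0$ and \eqref{eq:typical} holds, then every $x_i$ lies in the block
of $i$, and $u$ lies in the polytope
\begin{equation}
 P=\Bigl\{u\text{ of this pattern}\Bigm| u_k\ge-T\text{ for all }k,\quad
 \Bigl|\sum_{k\in C}u_k-n_C\Bigr|\le KT\text{ for all }C\Bigr\}.
\end{equation}
With a negligible loss we may therefore treat the patterns one at a time,
restrict $u$ to $P$, and set $q_i$ to zero outside the block of $i$. From now on
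the pattern is fixed and $q_i$ denotes the restricted factor, while $Z$ remains
the full partition function.

Let $s_k(u)$ be the component of $f(u)$ belonging to the first label in the block
of $k$. The vector $s=s(u)$ is linear in $u$ and has a constant value $s_C$ on
each block. On $P$ we have $\abs{u}=\Oh(nT)$, $\abs{s}=\Oh(nT^2)$ and
$\abs{f-s}\le KT^3$. Every remaining labelling satisfies $m\cdot s=\sigma$, where
$\sigma(u)=\sum_Cn_Cs_C$. Define
\begin{equation}
 y(u)=Bu-s=cu+f-s,\qquad
 G(u)=-\tfrac12u\cdot Bu+\sigma+\frac{y\cdot y}{2c}.
\end{equation}
The quadratic polynomial $G$ may be of order $n^2$, but it varies much less on
$P$. Indeed, for $u,u'\in P$,
\[
 u'\cdot Au-\sigma(u)=u'\cdot\bigl(f(u)-s(u)\bigr)
 +\sum_Cs_C(u)\Bigl(\sum_{k\in C}u'_k-n_C\Bigr)=\Oh(nT^4).
\]
As $A$ is symmetric, $\sigma(u)-\sigma(u')=\Oh(nT^4)$. Expanding $y\cdot y$ and
using the last display with $u'=u$ gives
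\[
 G=\sigma-\tfrac12u\cdot Au+u\cdot(f-s)+\frac{(f-s)\cdot(f-s)}{2c}
 =\tfrac12\sigma+\Oh(nT^5).
\]
Hence
\begin{equation}\label{eq:osc}
 G(u)-G(u')=\Oh(nT^5)\qquad\text{for }u,u'\in P.
\end{equation}

It remains to linearise the term $m\cdot m$ in \eqref{eq:joint}. For every
$z\in\R^K$, completing the square shows that
\[
 e^{y\cdot m-c\,m\cdot m/2}=(2\pi c)^{-K/2}\int_{\R^K}
 e^{w\cdot m+(w-y)\cdot(w-y)/(2c)}\,d\theta,\qquad w=z+\im\theta .
\]
The sum over the labellings now factorises. With
$\ell_i(w)=\sum_kq_i(k)e^{w_k}$, the pattern contributes to $Z$ the amount
\begin{equation}\label{eq:integral}
 \int_P\int_{\R^K}Q\,d\theta\,du,\qquad
 Q=\gamma\exp\Bigl(G(u)+\frac{w\cdot w-2w\cdot y}{2c}\Bigr)\prod_i\ell_i(w),
\end{equation}
where $\gamma=(\det B)^{1/2}(2\pi)^{-K}c^{-K/2}\le1$. Its contribution to
$Z_{ik}$ is obtained by replacing the single factor $\ell_i(w)$ by
$q_i(k)e^{w_k}$. The real part $z$ of $w$ may be chosen freely for each $u$.

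\section{Choosing the contour}
We choose $z$ so that there is little cancellation in \eqref{eq:integral}. The
function $F(z)=\sum_i\log\ell_i(z)$ is convex. Hence $Y(z)=z+c\nabla F(z)$ is the
gradient of a strongly convex function, and so is a bijection of $\R^K$. We take
\begin{equation}
 z=z(u)=Y^{-1}(y(u)).
\end{equation}
Consider the probability vectors $r_i(k)=q_i(k)e^{z_k}/\ell_i(z)$ and their sum
$\mu=\sum_ir_i=\nabla F(z)$. Then $y-z=c\mu$, and therefore
\begin{equation}\label{eq:modulus}
 \abs{Q}=\gamma\,e^{\Psi(u)-\theta\cdot\theta/(2c)}
 \prod_i\frac{\abs{\ell_i(w)}}{\ell_i(z)},\qquad
 \Psi(u)=-\tfrac12u\cdot Bu+\sigma+\tfrac c2\,\mu\cdot\mu+F(z).
\end{equation}
Each factor of the product is at most one, also in the version for $Z_{ik}$.

For $U\subseteq V$ put $S_U(r)=\sum_{i\in U}\sum_kr_i(k)\log(q_i(k)/r_i(k))$,
omitting terms with $r_i(k)=0$. We have $S_V(r)=F(z)-z\cdot\mu$. Since
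$\mu\cdot s=\sigma$, we also have $z\cdot\mu=\mu\cdot Bu-\sigma-c\,\mu\cdot\mu$.
Substitution gives
\begin{equation}\label{eq:psi}
 \Psi(u)=S_V(r)+\tfrac12\mu\cdot A\mu-\tfrac12(u-\mu)\cdot B(u-\mu).
\end{equation}
We show that the first two terms add up to at most $\log Z+\Oh(T)$.

Divide $V$ into at most $2^K$ groups according to the support of $q_i$. For a
group $U$ let $\mu^U=\sum_{i\in U}r_i$. The polytope of all $\kappa$ with
$\lfloor\mu^U_k\rfloor\le\kappa_k\le\lceil\mu^U_k\rceil$ and
$\sum_k\kappa_k=\abs{U}$ contains $\mu^U$ and has integer vertices. It therefore
contains an integer point $\kappa=\kappa^U$ with
\begin{equation}\label{eq:round}
 (\kappa^U-\mu^U)\cdot A\mu\ge0 .
\end{equation}
We change the $r_i$, $i\in U$, into probability vectors $r'_i$ with sum $\kappa$.
For each $k$ with $\kappa_k<\mu^U_k$, multiply all $r_i(k)$ by
$\kappa_k/\mu_k^U$. Distribute the mass removed from $r_i$ among the labels with
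$\kappa_k>\mu^U_k$, in proportion to $\kappa_k-\mu^U_k$. These labels belong to
the common support, and $\sum_{i,k}\abs{r_i(k)-r'_i(k)}\le2K$. Integrating the
derivative of $t\log t$ separately below and above $1/n$ gives
\[
 \abs{t\log t-t'\log t'}\le(2+\log n)\bigl(\abs{t-t'}+1/n\bigr)
 \qquad\text{for }t,t'\in[0,1].
\]
Together with $\abs{\log q_i(k)}\le2T$, this yields $S_U(r')\ge S_U(r)-\Oh(T)$.

Let $H_U(\kappa)$ be the sum of $\prod_{i\in U}q_i(x_i)$ over the labellings of
$U$ with counts $\kappa$, as in \cite{Flach}. We bound it by Gurvits' inequality
\cite[Corollary~2.5]{Gurvits}, which for a non-negative $\nu\times\nu$ matrix $X$
reads
\begin{equation}\label{eq:gurvits}
 \operatorname{per}X\ge\frac{\nu!}{\nu^\nu}\,
 \inf_{\lambda_1,\ldots,\lambda_\nu>0}
 \frac{\prod_i(X\lambda)_i}{\prod_j\lambda_j}.
\end{equation}
Let $\nu=\abs{U}$, and let $X$ consist of $\kappa_k$ copies of the column
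$(q_i(k))_{i\in U}$ for each $k$. Then
$\operatorname{per}X=H_U(\kappa)\prod_k\kappa_k!$. If $t_k$ is the sum of the
$\lambda_j$ over the copies of column $k$, two applications of the weighted
inequality of arithmetic and geometric means give
\[
 \prod_i(X\lambda)_i=\prod_{i\in U}\sum_kq_i(k)t_k
 \ge e^{S_U(r')}\prod_kt_k^{\kappa_k}
 \ge e^{S_U(r')}\prod_k\kappa_k^{\kappa_k}\prod_j\lambda_j ,
\]
with $0^0=1$. Now $\nu!/\nu^\nu\ge e^{-\nu}$, and $j^j/j!\ge e^j/(e\sqrt n)$ for
$0\le j\le n$. So \eqref{eq:gurvits} implies
$\log H_U(\kappa^U)\ge S_U(r)-\Oh(T)$.

Finally let $\bar\kappa=\sum_U\kappa^U$. From $\abs{\bar\kappa-\mu}=\Oh(1)$ and
\eqref{eq:round} we get $\bar\kappa\cdot A\bar\kappa\ge\mu\cdot A\mu-\Oh(T)$.
Consequently
\[
 \log Z\ge\tfrac12\bar\kappa\cdot A\bar\kappa+\sum_U\log H_U(\kappa^U)
 \ge\tfrac12\mu\cdot A\mu+S_V(r)-\Oh(T).
\]
In view of \eqref{eq:psi}, we have proved the following bound.

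\begin{Lemma}\label{lem:bound}
For all $u\in P$ we have $\Psi(u)\le\log Z+\Oh(T)-\frac12\abs{u-\mu}^2$.
\end{Lemma}

Since $z=c(u-\mu)+f-s$, the inequality $\abs{z}>T^4$ forces $\abs{u-\mu}>T$. The
volume of $P$ is $e^{\Oh(T)}$. By \eqref{eq:modulus} and Lemma~\ref{lem:bound},
the integral of $\abs{Q}$ over the set where $\abs{z(u)}>T^4$ or
$\abs{\theta}>T^4$ is therefore negligible. The same holds for the integrands of
the $Z_{ik}$.

\section{Dividing the domain into cells}
To approximate $z(u)$ by polynomials, we continue it to complex $u$. The
derivative of $Y$ may have eigenvalues of very different sizes, so we first
normalise it. For $a\in\R^K$ let
\[
 \Lambda_a=Y'(a),\qquad N_a(\zeta)=\Lambda_a^{-1}\bigl(Y(a+\zeta)-Y(a)\bigr),
 \qquad \xi_a(u)=\Lambda_a^{-1}\bigl(y(u)-Y(a)\bigr).
\]
Write $b_{kl}=e_k-e_l$ for the difference of two standard basis vectors. Wherever
no $\ell_i$ vanishes,
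\[
 Y'(w)=I+c\sum_{k<l}\omega_{kl}(w)\,b_{kl}b_{kl}^{\top},\qquad
 \omega_{kl}(w)=\sum_i\frac{q_i(k)q_i(l)e^{w_k+w_l}}{\ell_i(w)^2}.
\]
Let $\delta$ be small and let $\zeta$ be complex with $\abs{\zeta}\le\delta$. The
ratio $\ell_i(a+\zeta)/\ell_i(a)$ is a convex combination of the $e^{\zeta_k}$,
and hence equals $1+\Oh(\delta)$. It follows that
\begin{equation}\label{eq:omega}
 \abs{\omega_{kl}(a+\zeta)-\omega_{kl}(a)}\le\Oh(\delta)\,\omega_{kl}(a).
\end{equation}
The vector $\psi=\Lambda_a^{-1}b_{kl}$ solves
\[
 \psi_j+c\sum_{j'\ne j}\omega_{jj'}(a)(\psi_j-\psi_{j'})=(b_{kl})_j .
\]
It is non-zero and its components add up to zero. At a largest component the left
side is positive, so that component is $\psi_k$. Likewise $\psi_l<0$ is the
smallest one. All terms in equation number $k$ are thus non-negative, and
\[
 c\,\omega_{kl}(a)\abs{\psi}\le c\,\omega_{kl}(a)(\psi_k-\psi_l)\le1 .
\]
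Combined with \eqref{eq:omega}, this shows that $N_a'(\zeta)-I$ has operator norm
$\Oh(\delta)$, uniformly in $a$. Fix a constant $\delta\le1/200$ for which this
norm is at most $1/2$. Then $\abs{N_a(\zeta)}\le2\abs{\zeta}$, and for
$\abs{\xi}<\delta/2$ the map
\begin{equation}\label{eq:iter}
 \zeta\mapsto\xi+\zeta-N_a(\zeta)
\end{equation}
is a contraction of the polydisc $\abs{\zeta}\le\delta$ with factor $1/2$. Its
fixed point is holomorphic in $\xi$, is real for real $\xi$, and has norm at most
$2\abs{\xi}$. As $z(u)$ is the only real solution of $N_a(z-a)=\xi_a(u)$, we
obtain the following.

\begin{Lemma}\label{lem:chart}
If $u$ is real and $\abs{z(u)-a}\le\delta$, then
$\abs{\xi_a(u)}\le2\abs{z(u)-a}$. The function $z(u)$ extends holomorphically to
the set of complex $u$ with $\abs{\xi_a(u)}<\delta/2$, and there
$\abs{z(u)-a}\le2\abs{\xi_a(u)}$.
\end{Lemma}

Let $\eta$ be the reciprocal of a large integer depending only on $K$, and let
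$a$ run through the points of $\eta\Z^K$ with $\abs{a}\le T^4$. Round the
coefficients of the affine map $\xi_a$ to $\Oh(T)$ binary places, so that the
resulting map $\tilde\xi_a$ differs from $\xi_a$ by at most $\eta$ on $P$. Put
$P_a=\{u\in P\mid\abs{\tilde\xi_a(u)}\le3\eta\}$. For $u\in P$,
Lemma~\ref{lem:chart} gives
\[
 \abs{z(u)-a}\le\eta\ \Longrightarrow\ u\in P_a\ \Longrightarrow\
 \abs{\xi_a(u)}\le4\eta\ \Longrightarrow\ \abs{z(u)-a}\le8\eta .
\]
So the polytopes $P_a$ cover all $u\in P$ with $\abs{z(u)}\le T^4$, and $P_a$
meets $P_{a'}$ only if $\abs{a-a'}\le16\eta$. Order the grid points and remove
from each $P_a$ the earlier polytopes. Only $\Oh(1)$ hyperplanes are involved. Up
to a null set, the remainder can thus be divided into $\Oh(1)$ simplices whose
vertices are rational with $T^{\Oh(1)}$ bits. A \emph{cell} is the product of
such a simplex $\Delta\subseteq\overline{P_a}$ and a cube
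$\theta_0+\eta[0,1]^K$, where $\theta_0\in\eta\Z^K$ and $\abs{\theta_0}\le T^4$.
There are $T^{\Oh(K)}$ cells. They overlap in null sets only, and the part of
\eqref{eq:integral} outside them is negligible.

Fix a cell, and let $u^0,\ldots,u^K$ be the vertices of $\Delta$. We parametrise
the cell by $v\in[0,1]^{2K}$ through
\[
 u(v)=u^0+\sum_{j=1}^Kv_1\cdots v_j\,(u^j-u^{j-1}),\qquad
 \theta(v)=\theta_0+\eta\,(v_{K+1},\ldots,v_{2K}).
\]
The volume element is the monomial
$D(v)=\eta^KK!\operatorname{vol}(\Delta)\prod_{j\le K}v_j^{K-j}$. Let $\DD$ be
the complex polydisc $\abs{v}\le2$. If a polynomial in $u$ of degree at most two
is bounded by $M$ on $\Delta$, then it is $\Oh(M)$ at $u(v)$ for all $v\in\DD$.
Indeed, after an affine map of $\Delta$ to the standard simplex, this is the
equivalence of two norms on a space that depends only on $K$. In particular
$\abs{\xi_a(u(v))}=\Oh(\eta)$ on $\DD$. We choose $\eta\le\delta/10$ so that this
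is at most $\delta/4$. Then $w(v)=z(u(v))+\im\theta(v)$ is holomorphic near
$\DD$. With $w_0=a+\im\theta_0$ we have, on $\DD$,
\begin{equation}\label{eq:near}
 \abs{w(v)-w_0}\le\tfrac1{100},\qquad
 \abs{\ell_i(w(v))-\ell_i(w_0)}\le\tfrac1{50}\,\ell_i(a).
\end{equation}

The functions $\ell_i(w(v))$ may have zeros, so we cannot take logarithms of all
of them. By a rough numerical evaluation, split $V$ into sets $V_0$ and $V_1$
such that $\abs{\ell_i(w_0)}/\ell_i(a)$ is at most $1/2$ on $V_0$ and at least
$1/4$ on $V_1$. On the cell we have $\ell_i(z)\ge e^{-1/100}\ell_i(a)$, so
$\abs{\ell_i(w)}\le0.6\,\ell_i(z)$ for $i\in V_0$. If $\abs{V_0}>T^2$, then
\eqref{eq:modulus} and Lemma~\ref{lem:bound} show that the cell contributes
negligibly to $Z$ and to all $Z_{ik}$, and we discard it.

Otherwise, note that by \eqref{eq:near} each $\ell_i(w(v))$ with $i\in V_1$ has a
holomorphic logarithm which varies by $\Oh(1)$ on $\DD$. We can thus write
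$QD=Re^{\Phi}$, where
\[
 \Phi(v)=G(u)+\frac{w\cdot w-2w\cdot y}{2c}
 +\sum_{i\in V_1}\log\ell_i(w)+\sum_{i\in V_0}\log\ell_i(a),\qquad
 R(v)=\gamma D(v)\prod_{i\in V_0}\frac{\ell_i(w)}{\ell_i(a)} .
\]
For $Z_{ik}$ we keep $\Phi$ and replace $R$ by
$R_{ik}=R\,q_i(k)e^{w_k}/\ell_i(w)$. The denominator cancels if $i\in V_0$, and
its modulus is at least $\ell_i(a)/5$ if $i\in V_1$. So $R$ and all $R_{ik}$ are
$e^{\Oh(T)}$ on $\DD$. On $\DD$ we also have $\abs{w}=\Oh(T^4)$ and
$\abs{y}/c=\Oh(nT^2)$, and $G$ varies by $\Oh(nT^5)$ because of \eqref{eq:osc}.
On the cell itself, $\operatorname{Re}\Phi\le\Psi(u)+\abs{V_0}/100$. These
estimates and Lemma~\ref{lem:bound} give the next statement.

\begin{Lemma}\label{lem:cell}
A cell which is not discarded contributes $\int_{[0,1]^{2K}}Re^\Phi\,dv$ to $Z$
and $\int_{[0,1]^{2K}}R_{ik}e^\Phi\,dv$ to $Z_{ik}$. The functions $\Phi$, $R$,
$R_{ik}$ are holomorphic near $\DD$, and
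\[
 \abs{R},\abs{R_{ik}}\le e^{\Oh(T)}\ \text{ and }\
 \abs{\Phi-\Phi(0)}=\Oh(nT^7)\ \text{ on }\DD,\qquad
 \abs{e^{\Phi}}\le Ze^{T^2}\ \text{ on }[0,1]^{2K}.
\]
\end{Lemma}

\section{Computing the partition function and the marginals}
We first replace the functions of Lemma~\ref{lem:cell} by polynomials. If a
function is holomorphic near $\DD$ and bounded there by $M$, its Taylor
coefficient at $v^\alpha$ has modulus at most $M2^{-\sum_j\alpha_j}$. Interpolate
it at the points whose coordinates are roots of unity of order dividing $T^3$.
This amounts to reducing all exponents modulo $T^3$. Hence the moduli of the
coefficients of the interpolant add up to $\Oh(M)$, and its error on the unit
cube is $\Oh(M2^{-T^3})$.

We apply this to $\Phi-\Phi(0)$, $R$ and all $R_{ik}$. At each of the
$T^{\Oh(K)}$ nodes we find $z(u(v))$ by $T^5$ steps of the contraction
\eqref{eq:iter}, each of which needs $\Oh(n)$ arithmetic operations and
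evaluations of elementary functions. All intermediate quantities have modulus at
most $e^{\Oh(T^4)}$, and all divisors and arguments of logarithms have modulus at
least $e^{-\Oh(T^4)}$. A working precision of $T^5$ binary places therefore gives
$\Phi(0)$ and all values, and then all coefficients by a discrete Fourier
transform, with error $e^{-\Omega(T^5)}$. This takes $nT^{\Oh(K)}$ bit
operations.

Put $d=2KT^3$ and $\tau=2^{-T^4}$. Take the interpolant of $\Phi-\Phi(0)$, delete
its constant term, which is $e^{-\Omega(T^3)}$, and round the other coefficients
to $\tau\Z[\im]$. Call the result $\varphi_0$. Its total degree is at most $d$,
and the moduli of its coefficients add up to $\Oh(nT^7)$. We give it a convenient
leading form by setting
\begin{equation}
 \varphi(v)=\varphi_0(v)+\tau\sum_{j=1}^{2K}v_j^{d+1}.
\end{equation}
On the unit cube, $\Phi(0)+\varphi$ differs from $\Phi$ by $e^{-\Omega(T^3)}$,
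and the interpolants of $R$ and $R_{ik}$ have errors of the same order. By the
last bound of Lemma~\ref{lem:cell}, these replacements have a negligible effect.
What we still need are the moments
\begin{equation}\label{eq:moments}
 I_\alpha=\int_{[0,1]^{2K}}v^\alpha e^{\varphi(v)}\,dv,\qquad0\le\alpha_j<d .
\end{equation}

We compute them by letting the cube grow from a point. Let $\Gamma$ be a face of
the cube, possibly a vertex or the cube itself. Each coordinate is either free on
$\Gamma$ or fixed at $0$ or $1$. For a free coordinate $j$, let $\Gamma_j^0$ and
$\Gamma_j^1$ be the two faces obtained by fixing it. For a polynomial $h(v,t)$
define the entire function
\[
 [h]_\Gamma(t)=t^{\dim\Gamma}\int_\Gamma h(tv,t)\,e^{\varphi(tv)}\,dv ,
\]
where integration over a vertex means evaluation. For $t>0$ this is the integral
of $he^\varphi$ over $t\Gamma$. Collect in a vector $J(t)$ all functions
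$[v^\alpha]_\Gamma$ in which $v^\alpha$ involves only free coordinates of
$\Gamma$, each with an exponent below $d$. It has $(d+2)^{2K}$ components. The
moments \eqref{eq:moments} are components of $J(1)$. A component of $J(0)$ is $1$
if $\Gamma$ is a vertex and $0$ otherwise.

Integration by parts in a free coordinate $j$ gives
\begin{equation}\label{eq:parts}
 (d+1)\,\tau\,[v_j^dh]_\Gamma=[h]_{\Gamma_j^1}-[h]_{\Gamma_j^0}
 -[\partial_jh+h\,\partial_j\varphi_0]_\Gamma .
\end{equation}
The polynomials on the right have smaller total degree than $v_j^dh$. Moreover, a
fixed coordinate may be replaced by $0$ or $t$, and powers of $t$ may be taken
out of the bracket. By induction on the degree, every $[h]_\Gamma$ is therefore a
linear combination of the components of $J$, with coefficients that are
polynomials in $t$ of degree at most $\deg h$. We apply this to the derivative of
a component of $J$,
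\[
 \frac{d}{dt}[v^\alpha]_\Gamma=\sum_{j\text{ free}}[v^\alpha]_{\Gamma_j^1}
 +\sum_{j\text{ fixed at }1}[v^\alpha\partial_j\varphi]_\Gamma ,
\]
and obtain a system
\begin{equation}\label{eq:ode}
 J'(t)=\Bigl(\sum_{l=0}^{d'}M_l\,t^l\Bigr)J(t),\qquad d'=(2K+1)d .
\end{equation}
To find the matrices $M_l$ exactly, tabulate the linear combinations for all
faces and all $T^{\Oh(K)}$ monomials of degree at most $d'$, in order of
increasing degree. By \eqref{eq:parts}, each degree multiplies the common
denominator by $d+1$ and the sum of the moduli of the coefficients by at most
$2^{\Oh(T^4)}$. Thus the $M_l$ are obtained in $T^{\Oh(K)}$ bit operations, and
their numerators and common denominator have $\Oh(T^7)$ bits.

By \eqref{eq:ode}, the Taylor coefficients of $J(t)=\sum_jJ_jt^j$ satisfy
\begin{equation}\label{eq:rec}
 (j+1)J_{j+1}=\sum_{l=0}^{d'}M_lJ_{j-l},\qquad J_j=0\text{ for }j<0 .
\end{equation}
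On the circle $\abs{t}=1+1/d$ we have $\abs{t}^{d+1}\le4$, and hence
$\abs{J(t)}\le e^{\Oh(nT^7)}$. Cauchy's estimate gives
$\abs{J_j}\le e^{\Oh(nT^7)}2^{-j/d}$. So the first $N=nT^{11}$ terms determine
$J(1)$ with an error below $\tau$.

Their sum may involve heavy cancellation, and we compute it exactly by binary
splitting. One step of \eqref{eq:rec} acts linearly on the last $d'+1$
coefficients and the partial sum. Its matrix has size $T^{\Oh(K)}$ and consists
of Gaussian integers over a common denominator, all with $T^{\Oh(1)}$ bits. We
multiply the $N$ numerator matrices, and likewise the denominators, along a
balanced binary tree. A product of $j$ of them has entries with $jT^{\Oh(1)}$
bits. Integers with $b$ bits can be multiplied in $b(\log b)^{\Oh(1)}$ bit
operations \cite{BZ}, so each of the $\Oh(\log N)$ levels of the tree costs
$nT^{\Oh(K)}$. This proves the following.

\begin{Lemma}\label{lem:moments}
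All moments \eqref{eq:moments} can be computed with absolute error at most $\tau$
in $nT^{\Oh(K)}$ bit operations.
\end{Lemma}

The contribution of the cell to $Z$, or to $Z_{ik}$, is now a linear combination
of the numbers $e^{\Phi(0)}I_\alpha$, with the coefficients of the interpolant of
$R$, or of $R_{ik}$. Lemma~\ref{lem:cell} bounds both $\abs{e^{\Phi(0)}}$ and
$\abs{e^{\Phi(0)}I_\alpha}$ by $2Ze^{T^2}$. The errors of the moments therefore
have a negligible effect, and so has the use of floating point numbers with
$T^4$-bit mantissas from here on. The moments are common to all $nK+1$ linear
combinations, and each combination costs $T^{\Oh(K)}$. Summing over all cells and
patterns and taking real parts, we obtain $Z$ with relative error
$e^{-\Omega(T^2)}$ and all marginals with absolute error $e^{-\Omega(T^2)}$, in
$nT^{\Oh(K)}$ bit operations.

Marginals can be exponentially small in $n$, so one more step is needed to make
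their error relative. We return to the original factors in \eqref{eq:model} and
assume $n\ge2$. Group the vertices by the support of $q_i$, and choose one vertex
$j$ in each group. For $k$ in the support of $q_j$, conditioning on $x_j=k$
yields a model of the same class on $V\setminus\{j\}$, with unary factors
$q_i(l)g(k,l)$. We run the algorithm on these $\Oh(1)$ models, with $2T$ in place
of $T$. If $Z'$ is the partition function of such a model, then
$p(x_j=k)=q_j(k)Z'/Z$ is obtained with relative error $e^{-\Omega(T^2)}$.

Let $i\ne j$ be another vertex of the group. Exchanging the labels of $i$ and $j$
does not change the product of the pairwise factors. Hence
\begin{equation}
 p(x_i=k)=p(x_j=k)\sum_lp(x_i=l\mid x_j=k)\,
 \frac{q_i(k)\,q_j(l)}{q_i(l)\,q_j(k)},
\end{equation}
where $l$ runs through the common support. The sum is a convex combination of
numbers between $2^{-4L}$ and $2^{4L}$. An absolute error $e^{-\Omega(T^2)}$ in
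the conditional marginals thus causes a relative error $e^{-\Omega(T^2)}$, which
is less than $\varepsilon$. Labels outside the support of $q_i$ have marginal
zero. We have arrived at our main result.

\begin{Theorem}\label{thm:main}
Fix $K$. Consider a $K$-valued random field on a complete graph with $n$
vertices, with a common symmetric positive pairwise factor and arbitrary
non-negative unary factors, all given as quotients of $L$-bit integers. For every
$\varepsilon\in(0,1/2)$, its partition function and all its unary marginals can
be computed deterministically with relative error at most $\varepsilon$ in
\[
 n\,\bigl(L+\log(n/\varepsilon)\bigr)^{\Oh(K)}
\]
bit operations, up to a factor depending only on $K$.
\end{Theorem}

\begin{Remark}
The theorem also covers real factors whose non-zero values lie in
$[2^{-L},2^L]$, since they may first be rounded with relative error
$\Oh(\varepsilon/n^2)$. The time is $n^{1+o(1)}$ whenever $L$ and the number of
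required digits are $n^{o(1)}$. The exponent one is optimal, because there are
$nK$ marginals to write down.
\end{Remark}

\section{Bipartite and block models}
Since unary factors are allowed to vanish, complete bipartite graphs need no
separate algorithm. More generally, let $V$ be divided into $r$ classes. Suppose
that a vertex $i$ of class $a$ and a vertex $j$ of class $b$ interact through a
positive factor $g_{ab}(x_i,x_j)$, where $g_{ab}(k,l)=g_{ba}(l,k)$. A complete
bipartite graph corresponds to $r=2$ and $g_{11}=g_{22}=1$, and its factor
$g_{12}$ need not be symmetric.

Take the $rK$ pairs $(a,k)$ as new labels, with the symmetric pairwise factor
$g((a,k),(b,l))=g_{ab}(k,l)$. Give a vertex $i$ of class $a$ the unary factor
$q_i(k)$ at the label $(a,k)$, and zero at the labels of all other classes. The
labellings of positive weight in the two models correspond to each other and have
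equal weights. Theorem~\ref{thm:main} therefore implies the following.

\begin{Theorem}
For fixed $r$ and $K$, the partition function and all unary marginals of such a
model with $L$-bit factors can be computed with relative error $\varepsilon$ in
$n\,(L+\log(n/\varepsilon))^{\Oh(rK)}$ bit operations. This applies in
particular, with $r=2$ and $n=n_1+n_2$, to complete bipartite graphs with a
common positive pairwise factor.
\end{Theorem}

\section{Exact evaluation}
Finally we show that Theorem~\ref{thm:main} is unlikely to have an exact
counterpart. Deciding whether a graph on $\{1,\ldots,\nu\}$ has a clique of size
$d$ is $\mathrm{W}[1]$-complete \cite{DF}. Unless
$\mathrm{FPT}=\mathrm{W}[1]$, it cannot be done in time $C(d)\nu^{b}$ with a
computable function $C$ and a constant $b$. We reduce this problem to the
evaluation of \eqref{eq:model} with $K=2d+1$.

Encode the vertex $j$ by $s_j=j+2\nu j^2\le3\nu^3$. For $j\ne j'$ the difference
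$s_j-s_{j'}$ determines $j-j'$, by reduction modulo $2\nu$, and then $j+j'$. So
these differences are distinct and non-zero, also modulo any prime $p>6\nu^3$.
Let $\mathcal S\subset\mathbb F_p$ be the set of the $s_j$, and let $\mathcal E$
be the set of the $s_j-s_{j'}$ with $j,j'$ adjacent. By Fermat's little theorem,
the polynomial
\[
 \chi(t)=\prod_{k=1}^d\prod_{a\notin\mathcal S}(t_k-a)^{p-1}
 \prod_{k<l}\prod_{a\notin\mathcal E}(t_k-t_l-a)^{p-1}
\]
equals one at the points of $\mathbb F_p^d$ that encode an ordered clique, and
zero elsewhere. The former points have no zero coordinate.

We use the labels $0,1,\ldots,d,1',\ldots,d'$. Let $\omega$ be a primitive root
modulo $p$. Put $g(k,k')=g(k',k)=\omega$ for $k=1,\ldots,d$, and $g=1$ otherwise.
For each factor $a_0+\sum_ka_kt_k$ of $\chi$, counted with multiplicity, create a
vertex with $q(k)=a_k$ for $k=0,\ldots,d$. For each $k=1,\ldots,d$ and each
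$a\in\mathbb F_p\setminus\{0,1\}$, create a vertex with $q(k')=1$ and $q(0)=-a$.
All other unary values are zero. Since
\[
 \prod_{a\ne0,1}(t-a)=1+t+\cdots+t^{p-2}\quad\text{over }\mathbb F_p,
\]
the vertices of the second kind give weight one to each count
$j_k\in\{0,\ldots,p-2\}$ of the label $k'$. Therefore
\[
 Z\equiv\sum_{j_1,\ldots,j_d=0}^{p-2}\chi(\omega^{j_1},\ldots,\omega^{j_d})
 \pmod p ,
\]
and the right side is the number of ordered cliques modulo $p$.

Represent all residues by integers in $\{1,\ldots,p\}$. The model has $n$
vertices, where $p\le n\le2d^2p^2$. The first $d$ primes above $6\nu^3$ are at
most $2^d\cdot6\nu^3$ by Bertrand's postulate, and their product exceeds $\nu^d$.
The corresponding $d$ partition functions thus determine the number of cliques,
which proves the following.

\begin{Theorem}
Unless $\mathrm{FPT}=\mathrm{W}[1]$, no algorithm computes the partition function
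of \eqref{eq:model} exactly in time $C(K)n^{b}$ with $C$ computable and $b$
independent of $K$. This holds even if all factors are integers between $1$ and
$n$, and only the residue of $Z$ modulo a given prime $p\le n$ is required.
\end{Theorem}

\begin{Remark}
The same conclusion applies to schemes which, like the recursion for $Z$ in
\cite{Flach}, perform a fixed sequence of additions and multiplications at unit
cost, because such a scheme can be run modulo $p$.
\end{Remark}

\section{Conclusion}
For random fields with a common positive pairwise factor on complete or complete
bipartite graphs, the partition function and all unary marginals can be computed
to high relative precision in nearly linear time, for any fixed number of labels.
The table of all label counts, on which the earlier algorithms rely, is not
needed. The result is asymptotic. We have made no attempt to keep the powers of
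$T$ small, and we do not claim that the algorithm as described competes with
dynamic programming on graphs of moderate size. It remains open whether the
exponent $K-1$ can be lowered for exact evaluation, although it cannot be made
independent of $K$ unless $\mathrm{FPT}=\mathrm{W}[1]$.

\begin{thebibliography}{99}
\bibitem{BG} A.~Bulatov and M.~Grohe, ``The complexity of partition functions,''
\emph{Theoret. Comput. Sci.}, vol.~348, pp.~148--186, 2005.

\bibitem{Flach} B.~Flach, ``A class of random fields on complete graphs with
tractable partition function,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.},
2013, doi:10.1109/TPAMI.2013.99, arXiv:1212.2136.

\bibitem{Bui} H.~H.~Bui, T.~N.~Huynh, and R.~de Salvo Braz, ``Exact lifted
inference with distinct soft evidence on every object,'' in \emph{Proc. AAAI},
2012.

\bibitem{Tarlow} D.~Tarlow, K.~Swersky, R.~S.~Zemel, R.~P.~Adams, and
B.~J.~Frey, ``Fast exact inference for recursive cardinality models,'' in
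\emph{Proc. UAI}, 2012, arXiv:1210.4899.

\bibitem{Risteski} A.~Risteski, ``How to calculate partition functions using
convex programming hierarchies: provable bounds for variational methods,'' in
\emph{Proc. COLT}, 2016, arXiv:1607.03183.

\bibitem{JKM} V.~Jain, F.~Koehler, and E.~Mossel, ``Approximating partition
functions in constant time,'' 2017, arXiv:1711.01655.

\bibitem{KLR} F.~Koehler, H.~Lee, and A.~Risteski, ``Sampling approximately
low-rank Ising models: MCMC meets variational methods,'' in \emph{Proc. COLT},
2022, arXiv:2202.08907.

\bibitem{Hubbard} J.~Hubbard, ``Calculation of partition functions,''
\emph{Phys. Rev. Lett.}, vol.~3, pp.~77--78, 1959.

\bibitem{Gurvits} L.~Gurvits, ``Van der Waerden/Schrijver-Valiant like
conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for
all,'' \emph{Electron. J. Combin.}, vol.~15, R66, 2008, arXiv:0711.3496.

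\bibitem{Nakayama} H.~Nakayama, K.~Nishiyama, M.~Noro, K.~Ohara, T.~Sei,
N.~Takayama, and A.~Takemura, ``Holonomic gradient descent and its application to
the Fisher--Bingham integral,'' \emph{Adv. Appl. Math.}, vol.~47, pp.~639--658,
2011.

\bibitem{HT} J.~Hayakawa and A.~Takemura, ``Estimation of exponential-polynomial
distribution by holonomic gradient descent,'' 2014, arXiv:1403.7852.

\bibitem{Chud} D.~V.~Chudnovsky and G.~V.~Chudnovsky, ``Approximations and
complex multiplication according to Ramanujan,'' in \emph{Ramanujan Revisited}.
Academic Press, 1988, pp.~375--472.

\bibitem{BZ} R.~P.~Brent and P.~Zimmermann, \emph{Modern Computer Arithmetic}.
Cambridge University Press, 2010.

\bibitem{DF} R.~G.~Downey and M.~R.~Fellows, ``Fixed-parameter tractability and
completeness II: On completeness for W[1],'' \emph{Theoret. Comput. Sci.},
vol.~141, pp.~109--131, 1995.
\end{thebibliography}
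\end{document}
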